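\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\cI}{\mathcal I}
\newcommand{\vote}{\mathsf{vote}}
\newcommand{\weakvote}{\mathsf{vote}^{\bullet}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof for the Maximum Popular Matching Problem\\ with Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cs\'aji, Kir\'aly and Yokoi proved that a maximum popular matching can be found in polynomial time in the many-to-many model with strict two-sided preferences and arbitrary matroid constraints, given by independence oracles. Their solution is even super popular, and no weakly defendable solution is larger. We give a short proof of this theorem, for the same algorithm. A single count replaces the analysis of alternating paths and cycles. A sequence of symmetric exchanges, as used by Buchbinder, Feldman and Garg, replaces the matroid exchange inequality on which the original proof rests. That inequality is no longer needed, but we also recover it in a few lines with the help of bipartite matching duality.
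\end{abstract}

\section{Introduction}

A matching in a two-sided market is \emph{popular} if no other matching would beat it in a vote among the agents. The concept goes back to G\"ardenfors \cite{Gar}, who proved that stable marriages are popular when preferences are strict. Popular matchings can be larger than stable ones, so it is natural to look for a largest one. Huang and Kavitha \cite{HK} gave a polynomial-time algorithm for this task, and Kavitha \cite{Kav} showed that a two-level version of the Gale--Shapley algorithm suffices. The two-level method was carried over to agents with capacities by Brandl and Kavitha \cite{BK} and by Nasre and Rawat \cite{NR}.

Kamiyama \cite{Kam} allowed each agent to have a matroid constraint. His algorithm doubles every element and computes a matroid kernel in the sense of Fleiner \cite{F01,F03}. He proved that its output is a maximum popular matching if the matroids are weakly base orderable. Cs\'aji, Kir\'aly and Yokoi \cite{CKY} removed this assumption. Their main theorem concerns four variants of popularity, which are defined in Section~\ref{sec:voting}.

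\begin{theorem}[{\cite[Theorems 13 and 14]{CKY}}]\label{thm:main}
Suppose that two matroids on the same finite ground set are given by independence oracles, each with a strict linear order on the elements and a direct sum decomposition into agents. Then one can find in polynomial time a common independent set that is super popular, popular, defendable and weakly defendable, and such that no larger common independent set has any of these four properties.
\end{theorem}

The proof in \cite{CKY} has two parts. One part compares the output $I$ with a rival $J$ using exchanges that are feasible at $I$. It decomposes these exchanges into alternating paths and cycles, and follows the levels along them by a case analysis. To show that a larger $J$ is not popular, however, one needs exchanges that are feasible at $J$. The other part bridges this gap by the following inequality, whose proof combines minors, matching duality, Hall's theorem and an extremal choice of circuits with repeated circuit elimination.

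\begin{theorem}[{\cite[Theorem 1]{CKY}}]\label{thm:bases}
Let $A$ and $B$ be disjoint bases of a matroid whose ground set is linearly ordered by $\succ$. There are bijections $f,g\colon A\to B$ such that $A-a+f(a)$ and $B+a-g(a)$ are bases for all $a\in A$, and
$|\{a\in A: f(a)\succ a\}|\ge|\{a\in A: g(a)\succ a\}|$.
\end{theorem}

We know of no other proof of Theorem~\ref{thm:main} for arbitrary matroids. The later paper \cite{CKTY} treats weighted variants and refers to \cite{CKY} for the maximum size problem.

In this paper, we \emph{prove Theorem~\ref{thm:main} without Theorem~\ref{thm:bases} and without alternating paths}. The kernel dominates both copies of every element of $J\setminus I$, and we simply count these copies. The count does not require that an element $v\in J\setminus I$ can replace its partner $u\in I\setminus J$. It is enough that $v$ can replace some element that the kernel ranks no higher than $u$. Successive symmetric exchanges give a pairing that has this weaker property and is feasible at $J$. Thus the same count serves for both directions of the comparison. Beyond elementary matroid facts, the proof uses only Fleiner's theorem, on which the algorithm itself is built. With matching duality added, our exchange lemma also gives Theorem~\ref{thm:bases}. We do not consider the separate hardness results of \cite{CKY} on lexicographic popularity.

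Several ingredients come from earlier work. The exchange lemma is a weight-free variant of a lemma of Buchbinder, Feldman and Garg \cite[Lemma 2.4]{BFG} on maximum weight bases, and the idea of exchanging symmetrically from the worst element upwards is theirs. For disjoint bases, their statement was also proved in \cite[Theorem 3]{SOSA}, where it is applied to kernels on parallel copies in order to approximate maximum stable matchings. Our count is close in spirit to the dual solution that Brandl and Kavitha \cite{BK} read off from the two levels in the case of $b$-matchings. What we add is a direct count of dominated copies, valid in every matroid and under a hypothesis weak enough for the exchange lemma to supply.

Sections~\ref{sec:kernels} and~\ref{sec:voting} recall the model and state the exchange lemma, which is proved in Section~\ref{sec:exchange}. Section~\ref{sec:algorithm} describes the algorithm and completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:inequality} derives Theorem~\ref{thm:bases} in its general form for independent sets.

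\section{Ordered matroids and kernels}\label{sec:kernels}

We follow \cite{Sch} for matroid terminology. We need Brualdi's symmetric exchange property \cite{Bru} for independent sets of equal size, and we include its standard proof.

\begin{proposition}[Symmetric exchange]\label{prop:sym}
Let $A$ and $B$ be independent sets of a matroid with $|A|=|B|$. For every $u\in A\setminus B$ there is $v\in B\setminus A$ such that $A-u+v$ and $B+u-v$ are independent.
\end{proposition}
\begin{proof}
If $B+u$ is independent, take any element $v$ of $B$ that augments $A-u$. Otherwise, let $C$ be the unique circuit in $B+u$. As $u$ is spanned by $C-u$ but not by $A-u$, some $v\in C-u$ is not spanned by $A-u$. This $v$ has both properties.
\end{proof}

A matroid $(S,\cI)$ together with a strict linear order $\succ$ on $S$ is an \emph{ordered matroid}; we read $u\succ v$ as ``$u$ is better than $v$''. An independent set $I$ \emph{dominates} $v\in S\setminus I$ if $I+v\notin\cI$ and all $u\in I$ with $I-u+v\in\cI$ are better than $v$. A \emph{kernel} of two ordered matroids on $S$ is a common independent set that dominates each element outside it in at least one of the two.

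\begin{theorem}[Fleiner \cite{F01,F03}]\label{thm:fleiner}
Any two ordered matroids on the same finite ground set have a kernel. Given independence oracles, a kernel can be found in polynomial time.
\end{theorem}

\section{Voting and popularity}\label{sec:voting}

All definitions in this section are those of \cite{CKY}.

\subsection{Voting in one matroid}

Let $(S,\cI,\succ)$ be an ordered matroid that is the direct sum of matroids on $S_1,\dots,S_k$, one for each agent. Let $I,J\in\cI$. A \emph{pairing} is a set $N$ of disjoint pairs $uv$, where we always write $u$ for an element of $I\setminus J$ and $v$ for an element of $J\setminus I$. It is \emph{feasible for $(I,J)$} if it has all of the following properties, and \emph{weakly feasible for $(I,J)$} if it has the first two.
\begin{itemize}
\item[(1)] If $uv\in N$, then $I-u+v\in\cI$.
\item[(2)] If $v\in J\setminus I$ is unpaired, then $I+v\in\cI$.
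\item[(3)] If $u\in I\setminus J$ is unpaired, then $J+u\in\cI$.
\item[(4)] Each pair lies within one of the sets $S_j$.
\item[(5)] Each $S_j$ contains exactly $\min\{|S_j\cap(I\setminus J)|,\,|S_j\cap(J\setminus I)|\}$ pairs.
\end{itemize}
Taken together, (2)--(5) are symmetric in $I$ and $J$. Hence feasibility for $(J,I)$ differs only in that (1) asks for $J+u-v\in\cI$.

For an arbitrary pairing $N$, put
\[
\vote(I,J,N)=|\{uv\in N:u\succ v\}|-|\{uv\in N:u\prec v\}|+|I|-|J|,
\]
so that $\vote(J,I,N)=-\vote(I,J,N)$. Let $\vote(I,J)$ and $\weakvote(I,J)$ be the minimum of $\vote(I,J,N)$ over the feasible and the weakly feasible pairings for $(I,J)$, respectively.

Our exchange lemma says that some feasible pairing for $(J,I)$ comes close to satisfying (1) for $(I,J)$ as well. In particular, feasible pairings exist, so both minima are well defined.

\begin{lemma}\label{lem:exchange}
Let $I,J\in\cI$, and let $\trianglelefteq$ be any linear order on $I\setminus J$. There is a feasible pairing $N$ for $(J,I)$ such that, for every $uv\in N$, some $z\in I\setminus J$ satisfies $z\trianglelefteq u$ and $I-z+v\in\cI$.
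\end{lemma}

In the language of votes, the general form of Theorem~\ref{thm:bases} is the following. It will not be used in the proof of Theorem~\ref{thm:main}.

\begin{theorem}[{\cite[Theorem 3]{CKY}}]\label{thm:votes}
For all $I,J\in\cI$, we have $\vote(J,I)\le-\vote(I,J)$.
\end{theorem}

\subsection{Popularity for two matroids}

Now let $M_i=(S,\cI_i,\succ_i)$, $i\in\{1,2\}$, be two ordered matroids, each with its own decomposition into agents. A subscript $i$ marks a vote taken in $M_i$. For $I,J\in\cI_1\cap\cI_2$, write
\[
\Delta(I,J)=\vote_1(I,J)+\vote_2(I,J),\qquad
\Delta^\bullet(I,J)=\weakvote_1(I,J)+\weakvote_2(I,J).
\]
Since feasible pairings are weakly feasible, $\Delta^\bullet\le\Delta$. A common independent set $I$ is
\begin{center}
\begin{tabular}{ll@{\qquad}ll}
\emph{super popular} & if $\Delta^\bullet(I,J)\ge0$, & \emph{popular} & if $\Delta(I,J)\ge0$,\\
\emph{defendable} & if $\Delta(J,I)\le0$, & \emph{weakly defendable} & if $\Delta^\bullet(J,I)\le0$,
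\end{tabular}
\end{center}
in each case for all $J\in\cI_1\cap\cI_2$.

\section{Proof of Lemma \ref{lem:exchange}}\label{sec:exchange}

Independence in a direct sum is tested in each summand separately. Therefore a pairing is feasible exactly when it is a union of feasible pairings in the summands, and we may assume $k=1$.

As in \cite{CKY}, we first equalize the sizes. Augment the smaller of $I$ and $J$ by elements of the other one, to obtain independent sets $A\supseteq I$ and $B\supseteq J$ with $|A|=|B|=\max\{|I|,|J|\}$.

\begin{claim}\label{claim:equal}
Every perfect matching between $A\setminus B$ and $B\setminus A$ is a pairing between $I\setminus J$ and $J\setminus I$ that satisfies {\rm(2)--(5)}.
\end{claim}
\begin{proof}
By symmetry, let $|I|\le|J|$, so $B=J$. Then $A\setminus B=I\setminus J$ is paired completely, with elements of $J\setminus A\subseteq J\setminus I$. An unpaired $v\in J\setminus I$ lies in $A$, so $I+v\subseteq A$ is independent.
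\end{proof}

List $A\setminus B$ as $u_1\triangleleft\dots\triangleleft u_n$, and let $A_0=A$. For $t=1,\dots,n$, apply Proposition~\ref{prop:sym} to $A_{t-1}$, $B$ and $u_t$. It gives $v_t\in B\setminus A_{t-1}$ such that
\[
A_t:=A_{t-1}-u_t+v_t\in\cI\qquad\text{and}\qquad B+u_t-v_t\in\cI.
\]
The elements $v_t$ are distinct and lie in $B\setminus A$. By Claim~\ref{claim:equal} and $J\subseteq B$, the pairing $N=\{u_1v_1,\dots,u_nv_n\}$ is feasible for $(J,I)$.

The set $(A\setminus\{u_1,\dots,u_t\})+v_t$ is independent, being a subset of $A_t$. Augmenting it from $A$ to size $|A|$ shows that $A-u_s+v_t\in\cI$ for some $s\le t$. Since $I\subseteq A$, we can take $z=u_s$ for the pair $u_tv_t$. \qed

\section{Algorithm}\label{sec:algorithm}

We use the algorithm of \cite{Kam,CKY} unchanged. Let $S^*$ consist of two copies $u^1,u^2$ of each $u\in S$. For $i\in\{1,2\}$, let $M_i^*$ be the matroid on $S^*$ obtained from $M_i$ by making the two copies parallel. That is, a set is independent in $M_i^*$ if it consists of one copy of each element of a member of $\cI_i$. The order $\succ_i^*$ of $M_i^*$ puts all copies with superscript $i$ above all other copies, and it follows $\succ_i$ within each of these two levels.
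\begin{enumerate}
\item Compute a kernel $I^*$ of $M_1^*$ and $M_2^*$.
\item Return the set $I$ of those elements of $S$ that have a copy in $I^*$.
\end{enumerate}
By Theorem~\ref{thm:fleiner}, this gives $I\in\cI_1\cap\cI_2$ in polynomial time. For $u\in I$, let $u^*$ denote the copy of $u$ in $I^*$. Everything that we need about $I$ is contained in the next lemma.

\begin{lemma}\label{lem:count}
Let $J\in\cI_1\cap\cI_2$. For $i\in\{1,2\}$, let $N_i$ be a pairing between $I\setminus J$ and $J\setminus I$ such that
\begin{itemize}
\item[\rm(a)] $I+v\in\cI_i$ whenever $v\in J\setminus I$ is unpaired in $N_i$, and
\item[\rm(b)] for every $uv\in N_i$, some $z\in I$ satisfies $z^*\preceq_i^*u^*$ and $I-z+v\in\cI_i$.
\end{itemize}
Then $\vote_1(I,J,N_1)+\vote_2(I,J,N_2)\ge2\max\{0,|J|-|I|\}$.
\end{lemma}

We first deduce the main theorem, by applying the lemma twice.

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:main}]
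Let $J\in\cI_1\cap\cI_2$ and $\delta=2\max\{0,|J|-|I|\}$. Any weakly feasible pairings for $(I,J)$ satisfy (a), and they satisfy (b) with $z=u$. Hence
\[
\Delta(I,J)\ge\Delta^\bullet(I,J)\ge\delta.
\]
Next, apply Lemma~\ref{lem:exchange} in each $M_i$, where $z\trianglelefteq u$ means $z^*\preceq_i^*u^*$. The resulting pairings $N_i$ satisfy (b). They are feasible for $(J,I)$, so they also satisfy (a). As $\vote_i(J,I,N_i)=-\vote_i(I,J,N_i)$, we get
\[
\Delta^\bullet(J,I)\le\Delta(J,I)\le-\delta.
\]
Since $\delta\ge0$ for every $J$, these inequalities show that $I$ has all four properties. If $|J|>|I|$, then $\delta>0$, and they show that $J$ has none of them.
\end{proof}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:count}]
Let $p=|I\setminus J|$ and $q=|J\setminus I|$. Let $p_i$ be the number of elements $u\in I\setminus J$ with $u^*=u^i$, and let $W_i$ be the number of pairs $uv\in N_i$ with $u\succ_i v$.

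Suppose that $I^*$ dominates a copy of $v\in J\setminus I$ in $M_i^*$. Then $I+v\notin\cI_i$, so by (a), $v$ has a partner $u$ in $N_i$. For $z$ as in (b), this copy can replace $z^*$ in $I^*$. It is therefore worse than $z^*$, and hence worse than $u^*$.

For a pair $uv\in N_i$, the copy of $v$ on the level of $u^*$ is worse than $u^*$ exactly when $u\succ_i v$. The other copy of $v$ is worse than $u^*$ exactly when $u^*=u^i$. So at most $W_i+p_i$ copies of elements of $J\setminus I$ are dominated in $M_i^*$. All $2q$ of these copies lie outside the kernel, so each is dominated in $M_1^*$ or $M_2^*$. As $p_1+p_2=p$, this yields
\[
W_1+W_2\ge2q-p.
\]
Finally, $\vote_i(I,J,N_i)=2W_i-|N_i|+p-q$ and $|N_i|\le\min\{p,q\}$. The sum of the two votes is thus at least
\[
2(2q-p)-2\min\{p,q\}+2(p-q)=2\max\{0,q-p\}=2\max\{0,|J|-|I|\}.\qedhere
\]
\end{proof}

\begin{remark}
The bounds $\delta$ and $-\delta$ remain valid if votes are minimized over any class of pairings that contains the feasible ones and is contained in the weakly feasible ones. This covers Kamiyama's definition \cite{Kam}, which omits only condition (3).
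\end{remark}

\section{Proof of Theorems \ref{thm:bases} and \ref{thm:votes}}\label{sec:inequality}

Here we use Egerv\'ary's theorem in the following form \cite[Chapter 17]{Sch}. Suppose that a bipartite graph with integer edge weights $w$ has a perfect matching, and let $m$ be the maximum weight of one. Then there are integers $\pi(x)$ on the vertices, with sum $m$, such that $\pi(u)+\pi(v)\ge w(uv)$ on every edge $uv$. The idea of ordering the elements by such a dual solution is taken from \cite{CKY}. Lemma~\ref{lem:exchange} replaces the remainder of the argument given there.

Votes add up over the summands, so let $k=1$. Take $A$ and $B$ as in Section~\ref{sec:exchange}. By Claim~\ref{claim:equal} and $I\subseteq A$, a feasible pairing for $(A,B)$ is feasible for $(I,J)$, and so $\vote(I,J)\le\vote(A,B)+|I|-|J|$. Likewise, $\vote(J,I)\le\vote(B,A)+|J|-|I|$. We may therefore assume $|I|=|J|$.

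Let $n=|I\setminus J|$. For $u\in I\setminus J$ and $v\in J\setminus I$, let $w(uv)$ be $1$ if $u\prec v$ and $0$ otherwise. Every pairing $N$ of size $n$ has $\vote(I,J,N)=n-2w(N)$. The feasible pairings for $(I,J)$ are the perfect matchings of the bipartite graph on $I\setminus J$ and $J\setminus I$ with edge set $\{uv: I-u+v\in\cI\}$. Take $m$ and $\pi$ for this graph, so that $\vote(I,J)=n-2m$.

Order $I\setminus J$ by letting $z\trianglelefteq u$ if $\pi(z)<\pi(u)$, or if $\pi(z)=\pi(u)$ and $z\preceq u$. Let $N$ be given by Lemma~\ref{lem:exchange}. For $uv\in N$ and the corresponding $z\trianglelefteq u$, we have
\[
\pi(u)+\pi(v)-w(uv)\ \ge\ \pi(z)+\pi(v)-w(zv)\ \ge\ 0.
\]
The first inequality holds because either $\pi(u)\ge\pi(z)+1$, or else $\pi(u)=\pi(z)$ and $w(uv)\le w(zv)$. The second holds because $zv$ is an edge. Summing over $N$ gives $w(N)\le m$, so $\vote(J,I)\le2w(N)-n\le-\vote(I,J)$. This proves Theorem~\ref{thm:votes}.

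If $I$ and $J$ are disjoint bases, a perfect matching of weight $m$ and the pairing $N$ are the bijections $f$ and $g$ of Theorem~\ref{thm:bases}. \qed

\section{Conclusion}

The correctness of Kamiyama's algorithm for arbitrary matroids with strict preferences follows from one count and one sequence of symmetric exchanges. The count also gives a margin: the output $I$ beats every larger common independent set $J$ by at least $2(|J|-|I|)$ votes. No duality is needed for this, because the kernel already provides the order in which to exchange. Duality enters only when two arbitrary independent sets are compared and such an order has to be found. This is the situation in Theorem~\ref{thm:votes}, which shows that every popular set, and not just the output of the algorithm, is defendable.

\end{document}
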